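\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{Polynomial Lower Bounds for Flexible Data Rates\\
When Every Wireless Link Must Be Served}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study power control for $n$ wireless links whose data rates are given by utility functions of the signal-to-interference-plus-noise ratio (SINR). If utilities vanish below SINR $1$ and links may be switched off, the summed utility can be approximated within $O(\log n)$ in every metric space [Kesselheim, ESA 2012]. That paper leaves open how to include fairness. We show that its guarantee cannot be extended to the basic requirement that every link gets an SINR of at least $1$.

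For every fixed rational path-loss exponent $\alpha>2$, the resulting problem is NP-hard to approximate within $n^{(\alpha-2)/(\alpha+14)}$. This holds in the Euclidean plane, with all links sharing one utility function with two steps. The exponent tends to $1$ as $\alpha$ grows, and a factor of $n$ is trivial. We also get polynomial lower bounds for the concave utilities $\gamma^\theta$ with $0<\theta\le1$, and for latency minimization when the requirement applies in every time slot. The proofs rest on a planar network that imitates an arbitrary polynomially bounded positive gain matrix, up to scaling and constant factors.

If the required SINR may be inverse polynomial in $n$, we obtain the essentially tight bound of $n^{1-\varepsilon}$, already on the line and for every rational $\alpha>0$.
\end{abstract}

\section{Introduction}
The data rate of a wireless link depends on its signal-to-interference-plus-noise ratio (SINR). A link can improve its SINR by raising its transmission power, but only at the expense of all other links. To maximize the throughput of a network, one therefore has to decide which links should get a high rate.

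There are two common ways to state this task. In work on power control, the set of active links is usually given. Each link is promised a minimum SINR, and the remaining freedom is used for optimization. In work on scheduling, the algorithm may switch links off. Here, very general results are known when signals decay polynomially with distance. In particular, Kesselheim~\cite{K12} allows each link its own utility function, which need not be concave or continuous but has to vanish below SINR $1$. He obtains an $O(\log n)$-approximation of the summed utility of $n$ links in any metric space.

Such a solution may leave most links without service. Kesselheim points out that maximizing the smallest utility is easy, and he poses the treatment of further notions of fairness as an open problem. A natural first step is to combine the two objectives: every link has to get an SINR of at least $1$, and subject to this we maximize the summed utility. We call this problem \emph{fair capacity maximization}. One might expect geometry to help here just as it does for scheduling, at least in the plane with path-loss exponent $\alpha>2$, where interference is mostly local.

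In this paper, we show that this expectation fails. A link that has to be served reacts to interference by raising its power, and so passes the interference on. Many such links together can carry it over long distances to chosen places, with almost no effect elsewhere.

\subsection{Our Contribution}
We prove that, for every fixed rational $\alpha>2$, fair capacity maximization in the Euclidean plane is NP-hard to approximate within a factor of
\[
n^{\frac{\alpha-2}{\alpha+14}}\enspace.
\]
All links in our instances have the same utility function, which offers only two data rates. For step functions an $n$-approximation is trivial, so the exponent is optimal in the limit of large $\alpha$. In these instances, the fair solutions are exactly those that maximize the smallest utility. The bound therefore also applies to maximizing throughput among the max-min optimal solutions.

The hardness is not caused by the jumps of the utility function. For the utility $\gamma^\theta$ with fixed $0<\theta\le1$, we get the exponent $(\alpha-2)/(\alpha+14+15/\theta)$. For two-step utilities, a polynomial bound also remains if $n^{1-\eta}$ links may be dropped and the others only need SINR $1-n^{-\eta}$, for any fixed $\eta>0$. Furthermore, the bound carries over to latency minimization if every time slot has to be fair. Without fairness, this problem has an $O(\log^2 n)$-approximation~\cite{K12}.

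Our main tool is a simulation theorem. Given a matrix, it yields a planar network in which some distinguished links interfere as the matrix prescribes, provided that all other links are served. The construction uses rings of short links that all point in the same direction. Its size depends on a factorization of the matrix, which is what lets the exponent approach $1$.

Finally, we consider a required SINR that is inverse polynomial in $n$. In this case rings are not needed, and we show a lower bound of $n^{1-\varepsilon}$ on the line for every rational $\alpha>0$.

\subsection{Related Work}
Foschini and Miljanic~\cite{FM93} give a distributed algorithm that meets given SINR targets whenever this is possible. Bambos et al.~\cite{BCP00} show how to maintain the targets of active links while new ones arrive. Chiang et al.~\cite{C07} use geometric programming to optimize objectives such as the sum of the logarithms of the SINRs under minimum-SINR constraints. For arbitrary gains, Luo and Zhang~\cite{LZ08} prove that maximizing the sum of the Shannon rates is NP-hard.

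If links may be dropped, the number of links meeting thresholds of at least $1$ can be approximated within a constant factor~\cite{K11,K12}. For flexible rates in doubling metrics of dimension less than $\alpha$, Halld\'orsson and Tonoyan~\cite{HT17} obtain factors that are doubly logarithmic in the diversity of lengths and rates. The closest algorithmic work with links that must be served is by Halld\'orsson and Mitra~\cite{HM12}. They add as many links as possible to a protected set $\mathcal P$ and give an $O(|\mathcal P|)$-approximation for uniform powers. As their powers are fixed, protected links do not pass on interference.

In the plane, scheduling and capacity maximization are NP-hard to solve exactly~\cite{GOW07,AD09}. The published polynomial lower bounds that we are aware of encode a graph directly in the gains. To do so, they need arbitrary gain matrices~\cite{GHW14,BH14}, or general metrics with $\alpha$ of order $\log n$~\cite{HM11}. We use the same encoding of edges by large mutual gains. Our contribution is to realize it in the plane for constant $\alpha$. The graph product that we use is standard in hardness of approximation (see, e.g., \cite{BS92}), and the rings are analyzed by the usual Fourier method for circulant matrices.

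\section{Formal Problem Statements}
We use the model of~\cite{K12}. There is a set $\R$ of $n$ links. A link $\ell=(s,r)$ has a sender $s$, a receiver $r$, and length $d(\ell)=d(s,r)$. Coordinates in the input are rational, the path-loss exponent $\alpha$ is a fixed rational number, and $N>0$ is the ambient noise. A signal sent at power $p$ has \emph{strength} $p/d^\alpha$ at distance $d$. For links $\ell=(s,r)$ and $\ell'=(s',r')\ne\ell$ and a power assignment $p\colon\R\to\RR_{\ge0}$, we write
\[
F(\ell,\ell')=\frac{d(s,r)^\alpha}{d(s',r)^\alpha}\enspace,\qquad
I_p(\ell)=\sum_{\ell'\ne\ell}F(\ell,\ell')\,p(\ell')\enspace,\qquad
\gamma_\ell(p)=\frac{p(\ell)}{I_p(\ell)+N d(\ell)^\alpha}\enspace,
\]
and $F(\ell,\ell)=0$. Thus $\gamma_\ell(p)$ is the SINR of $\ell$, and $I_p(\ell)$ is the strength of the interference multiplied by $d(\ell)^\alpha$.

A power assignment is \emph{fair} if $\gamma_\ell(p)\ge\beta_{\min}$ for all $\ell\in\R$. We set $\beta_{\min}=1$ everywhere except in Section~\ref{sec:small}. In \emph{fair capacity maximization}, each link has a nondecreasing utility function $u_\ell$ that vanishes below $\beta_{\min}$. The task is to find a fair $p$ of largest \emph{value} $\sum_\ell u_\ell(\gamma_\ell(p))$. Powers are unlimited, and the optimum is understood as a supremum. All our instances have a fair solution. Hardness within a factor $f$ means that it is NP-hard to distinguish an optimum of at least $V$ from one of at most $V/f$, where $V$ is given.

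For explicitly given step functions, there is a simple $n$-approximation. For each link and each of its steps, check whether a fair solution lets the link reach this step. This is a system of linear inequalities. The best solution found has at least the value that any single link contributes to the optimum.

We use two standard facts on the SINR and one known hardness result.

\begin{observation}\label{obs}
(i) If $p(\ell)>\beta(\ell)I_p(\ell)$ for all $\ell$, then a large enough multiple of $p$ gives each link $\ell$ an SINR of at least $\beta(\ell)$.
(ii) For distinct links $\ell_1,\dots,\ell_j$ with $j\ge2$ and $\ell_0:=\ell_j$, every $p$ satisfies $\prod_{i=1}^j\gamma_{\ell_i}(p)F(\ell_i,\ell_{i-1})\le1$.
\end{observation}

\begin{proof}
Scaling up $p$ makes the noise negligible, which gives (i). Part (ii) is trivial if one of the $j$ powers is zero. Otherwise, multiply the inequalities $\gamma_{\ell_i}(p)F(\ell_i,\ell_{i-1})p(\ell_{i-1})\le p(\ell_i)$.
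\end{proof}

\begin{theorem}[Zuckerman~\cite{Z07}, building on~\cite{H99,FK98}]\label{thm:z}
For every $\varepsilon>0$, it is NP-hard to distinguish graphs on $\nu$ vertices with independence number at least $\nu^{1-\varepsilon}$ from those with independence number at most $\nu^\varepsilon$. The same holds for the chromatic number.
\end{theorem}

\section{Fair Capacity Maximization in the Plane}\label{sec:plane}
All lower bounds in the plane follow from the next theorem. We first derive them and then prove the theorem in Section~\ref{sec:sim}. By $\|x\|$ we denote the sum of the entries of a nonnegative vector $x$.

\begin{theorem}\label{thm:sim}
For every $\alpha>2$ there is an integer $C\ge2$ with the following property. Let $K\ge2$, $m\ge C$, and $\Lambda\ge1$ be integers, let $U=K\Lambda m^\alpha$, and let $M\ge U^5$ be an integer. Let
\[
A\in\{0,1,\dots,\Lambda\}^{K\times m}\enspace,\qquad B\in\{0,1\}^{K\times m}\enspace,\qquad W=m\cdot\Id+AB^{\top}\enspace.
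\]
In time polynomial in $U$ and $\log M$, one can compute $n=\Theta(mK\,U^{15/(\alpha-2)})$ links in the plane, where $n$ does not depend on $M$. They consist of \emph{terminals} $t_1,\dots,t_K$ and \emph{auxiliary} links, and they satisfy the following.
\begin{enumerate}
\item[(a)] For every $x\in\RR_{>0}^K$ there is a power assignment $p$ with
\[
p(t_i)=x_i\quad\text{and}\quad I_p(t_i)\le\frac CM\left((Wx)_i+\frac{\|x\|}{K}\right)\qquad\text{for all $i$,}
\]
in which each auxiliary link $\ell$ has $p(\ell)\ge(1+n^{-2})I_p(\ell)$ and $U^{-C}\|x\|\le p(\ell)\le\|x\|$.
\item[(b)] Let $p$ give each auxiliary link an SINR of at least $1-n^{-2}$, and let $x_i=p(t_i)$. Then
\[
I_p(t_i)\ge\frac{(Wx)_i}{CM}\qquad\text{for all $i$,}
\]
and each auxiliary link has an SINR of at most $C$.
\end{enumerate}
\end{theorem}

For example, let $A'$ be any large $K\times K$ matrix of polynomially bounded positive integers. Choose $m=K$, $A=KA'$, and $B=\Id$. Then both bounds on $I_p(t_i)$ are $\Theta(\frac KM(A'x)_i)$. So, up to constant factors, the terminals behave as if their gain matrix were a multiple of $A'$, with the diagonal acting as self-interference.

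\subsection{Encoding a Graph}\label{sec:encoding}
The network is smallest if $m$ is much smaller than $K$. We achieve this by a graph product. Let $H$ be a graph on $\nu$ vertices, let $k\ge2$ be a constant, and assume that $\nu$ is large. The graph $H^k$ has the $K=\nu^k$ tuples of $k$ vertices as its vertices. Two tuples $i$ and $j$ are adjacent if $i_c$ and $j_c$ are adjacent in $H$ for some coordinate $c$. The independent sets of $H^k$ are exactly the subsets of products of $k$ independent sets of $H$. Hence, in the two cases of Theorem~\ref{thm:z}, the independence number of $H^k$ is at least $K^{1-\varepsilon}$ or at most $K^\varepsilon$. We call these the \emph{yes case} and the \emph{no case}.

We use $m=k\nu$ columns, one for each pair $(c,v)$ of a coordinate and a vertex. Set $B_{j,(c,v)}=1$ if $j_c=v$, and $A_{i,(c,v)}=\Lambda$ if $i_c$ is adjacent to $v$. All other entries are $0$. Then $W_{ii}=m$, we have $\Lambda\le W_{ij}\le k\Lambda$ for adjacent tuples, and all other entries of $W$ are $0$. Apply Theorem~\ref{thm:sim}, with $\Lambda$ and $M$ to be chosen later, and let $\beta^\ast=M/(2Cm)$. Note that $\beta^\ast>C$.

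\begin{lemma}\label{lem:graph}
(i) For each independent set $\cS$ of $H^k$, there is a fair solution in which the terminals of $\cS$ have SINR at least $\beta^\ast$. Its powers are at most $N\cdot M^{O(1)}$.

(ii) If all auxiliary links have SINR at least $1-n^{-2}$, then every terminal has SINR at most $2C^2\beta^\ast$. Furthermore, the terminals with SINR above $CM/\Lambda$ form an independent set of $H^k$.
\end{lemma}

\begin{proof}
For (i), use Theorem~\ref{thm:sim}(a) with $x_i=1$ for $i\in\cS$ and $x_i=1/U$ otherwise. We have $\|x\|\le K$ and $m+k\Lambda K\le U$. For $i\in\cS$, we get $(Wx)_i\le m+k\Lambda K/U\le m+1$ and hence
\[
\beta^\ast I_p(t_i)\le\frac{m+2}{2m}\le\frac34\,x_i\enspace.
\]
For $i\notin\cS$, we get $I_p(t_i)\le C(U+1)/M\le x_i/2$. So Observation~\ref{obs}(i) applies. Each of its inequalities holds with a slack of at least $M^{-O(1)}$, and all lengths in the construction are at most $1$. Therefore, scaling by $N\cdot M^{O(1)}$ is enough.

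For (ii), use Theorem~\ref{thm:sim}(b). From $I_p(t_i)\ge mx_i/(CM)$ we get $\gamma_{t_i}\le CM/m=2C^2\beta^\ast$. If $i$ and $j$ are adjacent and both transmit, then $\gamma_{t_i}\le CMx_i/(\Lambda x_j)$ and $\gamma_{t_j}\le CMx_j/(\Lambda x_i)$. One of these bounds is at most $CM/\Lambda$.
\end{proof}

\subsection{Approximation Factor}

\begin{theorem}\label{thm:main}
Let $\alpha>2$. Fair capacity maximization in the plane is NP-hard to approximate
\begin{enumerate}
\item[(a)] within $n^{(\alpha-2)/(\alpha+14)}$, even if all links have the same utility function with two steps, and
\item[(b)] within $n^{(\alpha-2)/(\alpha+14+15/\theta)}$ if all links have utility $\gamma^\theta$ for $\gamma\ge1$, where $\theta\in(0,1]$ is any fixed rational number.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a small $\varepsilon>0$. Since $m=k\nu$ and $K=\nu^k$, we can choose $k$ such that any given constant power of $m$ is $o(K^\varepsilon)$.

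For (a), let $\Lambda=m^2$ and $M=\lceil U^5\rceil$. Then $CM/\Lambda<\beta^\ast$, and for suitable $k$ we have
\[
n=O\left(mK\,(Km^{\alpha+2})^{\frac{15}{\alpha-2}}\right)\le K^{\frac{\alpha+13}{\alpha-2}+\varepsilon}\enspace.
\]
Let the utility be $1$ on $[1,\beta^\ast)$ and $n$ on $[\beta^\ast,\infty)$. In the yes case, Lemma~\ref{lem:graph}(i) gives a value of at least $nK^{1-\varepsilon}$. In the no case, no auxiliary link and at most $K^\varepsilon$ terminals reach $\beta^\ast$. So the value is at most $n+nK^\varepsilon\le2nK^\varepsilon$. The ratio $K^{1-2\varepsilon}/2$ exceeds $n^{(\alpha-2)/(\alpha+14)}$ if $\varepsilon$ is small enough.

For (b), let $\Lambda=m^2\lceil K^{1/\theta}\rceil$. Now $CM/\Lambda\le\beta^\ast K^{-1/\theta}$ and $n\le K^{(\alpha+13+15/\theta)/(\alpha-2)+\varepsilon}$. Choose $M\ge U^5$ polynomially bounded and so large that $Y:=(\beta^\ast)^\theta\ge n$. In the yes case, the optimum is at least $K^{1-\varepsilon}Y$. In the no case, the auxiliary links contribute at most $Cn\le CY$. The terminals with SINR at most $CM/\Lambda$ contribute at most $K\cdot Y/K$. The remaining terminals contribute at most $2C^2K^\varepsilon Y$. The ratio is $\Omega(K^{1-2\varepsilon})$, which gives the claim for small $\varepsilon$.
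\end{proof}

The solutions in the yes case use powers of at most $N\cdot n^{O(1)}$. Thus, the theorem also holds for limited powers when the limit is part of the input.

Part (b) does not extend to the Shannon rate. For $\gamma\ge1$, the functions $\log_2(1+\gamma)$ and $1+\log_2\gamma$ are within a factor of $2$ of each other. The sum of the latter can be maximized by geometric programming~\cite{C07}.

\subsection{Relaxed Fairness}
We call a power assignment \emph{$\eta$-fair} if all but at most $n^{1-\eta}$ links have an SINR of at least $1-n^{-\eta}$.

\begin{theorem}\label{thm:relaxed}
For all $\alpha>2$ and $\eta>0$ there is a $c>0$ such that the following two cases are NP-hard to distinguish, in the plane and with a common two-step utility function. Either some fair solution has value at least $V$, or every $\eta$-fair solution has value at most $V/n^c$.
\end{theorem}

\begin{proof}
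Let $n_0$ be the size of the instance from Theorem~\ref{thm:main}(a). Take $y=n_0^{\lceil2/\eta\rceil}$ copies of it at mutual distance at least $2^{n_0}$, so that $n=yn_0$.

In the yes case, use the solution from Lemma~\ref{lem:graph}(i) in every copy and double all powers. The powers are at most $N\cdot n_0^{O(1)}$, so the other copies cause a strength of at most $N$ at any receiver. The doubling makes up for this. The value is at least $yn_0K^{1-\varepsilon}$.

In the no case, consider an $\eta$-fair solution. As $n^{-\eta}\le n_0^{-2}$, at most $y/n_0$ copies contain a link with SINR below $1-n_0^{-2}$. Each of them contributes at most $n_0^2$. Any other copy can be considered on its own, since this only increases its SINRs. By Theorem~\ref{thm:sim}(b) and Lemma~\ref{lem:graph}(ii), it contributes at most $2n_0K^\varepsilon$. The total is at most $3yn_0K^\varepsilon$, and the ratio is $K^{1-2\varepsilon}/3=n^{\Omega(1)}$.
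\end{proof}

\section{Proof of Theorem~\ref{thm:sim}}\label{sec:sim}
In this section, the constants in $O$, $\Omega$, and $\Theta$ depend only on $\alpha$. The notation $o(\cdot)$ refers to $m\to\infty$, uniformly in all other parameters. We first use real coordinates and round them at the end.

\subsection{Rings}
A \emph{ring} consists of $J$ links on a circle. Link $j$ has its sender at angle $2\pi j/J$ and its receiver at angle $2\pi(j+\sigma)/J$. Let $P$ be the $J\times J$ matrix of the $F$ values within the ring. It does not depend on the radius. We choose $\sigma$ such that the ring can only just achieve SINR $1$.

\begin{lemma}\label{lem:ring}
Let $\alpha>2$, let $J$ be odd and large enough, and set $g=\ln^2J$ and $\delta=1/(gJ)$. There is a $\sigma\in[\frac1{10},\frac12]$ for which all row sums of $P$ are $1-\delta$. For this $\sigma$, the $F$ values between consecutive links are $\Omega(1)$ in both directions. Furthermore, for $z=1\pm\delta/4$, the matrix $G_z=(\Id-zP)^{-1}$ exists and all its entries are $\Theta(g)$.
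\end{lemma}

The proof is given in the appendix. Informally, the lemma says that a disturbance at one link raises the powers of all links of the ring by about the same amount. Nevertheless, the ring is hardly noticeable from a distance. Suppose that it has radius $1$ and that a sender of power $1$ is at distance $1$ from it. This sender disturbs $J$ links by about $J^{-\alpha}$ each, and each disturbance is answered by $J$ links. The total power of the ring grows by about $gJ^{2-\alpha}$, which tends to $0$ because $\alpha>2$. Hence, a ring connects only nodes that are very close to its circle.

\subsection{The Network}
We set
\[
\xi=U^{-2}\enspace,\qquad D=U^{2/\alpha}\enspace,\qquad S=U^{5/\alpha}\enspace,\qquad R=KS\enspace.
\]
So $D^{-\alpha}=\xi$ and $m\le D=o(S)$. Let $J=\Theta(K\,U^{15/(\alpha-2)})$ be an odd integer, take $g$, $\delta$, and $\sigma$ from Lemma~\ref{lem:ring}, and define
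\[
h=R/J\qquad\text{and}\qquad T=(g\,h^{\alpha-2})^{-1/2}\enspace.
\]
We have $h^{2-\alpha}=\Theta(U^{10+10/\alpha})$ and $g=O(\log^2U)$. Therefore $T\ge U^5$, and $R\le U^{7/2}=o(T)$. For $0\le y\le\Lambda$, define the distance $\rho(y)$ by
\[
\rho(y)^{1-\alpha}=20^{\alpha-1}+Ty\enspace.
\]
The right-hand side is at most $T^2\le h^{1-\alpha}$, and so $h\le\rho(y)\le\frac1{20}$.

For each $a\in[m]$ there is a ring of $J$ links with radius $R+a$, centered at the origin. For each $i\in[K]$ there is a \emph{site}, whose links lie on three rays from the origin. Let $\psi_i=2\pi i/K$.
\begin{itemize}
\item The terminal $t_i$ lies on the ray of angle $\psi_i$. Its receiver has radius $R$ and its sender has radius $R-(U^4/M)^{1/\alpha}$. So $d(t_i)^\alpha=\xi^{-2}/M\le1$.
\item The \emph{input cluster} lies on the ray of angle $\psi_i-D/R$. It has a link $\inn_{i,a}$ for each $a\in[m]$, with receiver at radius $R+a+\rho(A_{ia})$ and sender at radius $R+a+\frac1{10}$.
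\item The \emph{output cluster} lies on the ray of angle $\psi_i+D/R$. It has a link $\out_{i,a}$ for each $a\in[m]$, with sender at radius $R+a+\rho(B_{ia})$ and receiver at radius $R+a+\frac1{10}$.
\end{itemize}
The links in the clusters are called \emph{relays}. We say that the receiver of $\inn_{i,a}$ and the sender of $\out_{i,a}$ \emph{probe} ring $a$. Interference is meant to travel from $t_j$ via $\out_{j,a}$, ring $a$, and $\inn_{i,a}$ to $t_i$. The number of links is $n=mJ+K(2m+1)$, as claimed.

All radii lie in $[R/2,2R]$. Two nodes with radial difference $\Delta$ and angular difference $\psi\in[0,\pi]$ thus have distance $\Theta(\Delta+R\psi)$. This gives the following facts.
\begin{enumerate}
\item[(F1)] Ring links have length $\Theta(h)$, and relays have length between $\frac1{20}$ and $\frac1{10}$. The $F$ value between relays $a\neq a'$ of one cluster is at most $(9|a-a'|)^{-\alpha}$, and it is $\Omega(1)$ if $|a-a'|=1$. In particular, the $F$ matrix of a cluster has row and column sums of at most $\frac1{10}$.
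\item[(F2)] Nodes on different rays of one site have distance $\Theta(D)$. Nodes of different sites have distance $\Omega(S)$.
\item[(F3)] Let a node $v$ have distance $\rho\ge h$ from the circle of a ring. Summing $d(v,v')^{-\alpha}$ over all senders $v'$ of the ring, or over all its receivers, gives $\Theta(\sum_{0\le j\le J/2}(\rho+jh)^{-\alpha})$. This is $O(\rho^{1-\alpha}/h)$, and for $\rho\le1$ it is $\Theta(\rho^{1-\alpha}/h)$.
\item[(F4)] For any node $v$, the sums in (F3) add up to $O(1/h)$ over all rings that $v$ neither belongs to nor probes. Indeed, the $j$th closest of these circles has distance $\Omega(j)$, and $\sum_j j^{1-\alpha}$ converges.
\end{enumerate}

The next lemma summarizes the effect of the rings on the sites.

\begin{lemma}\label{lem:transfer}
Fix the powers of all terminals and relays. Let $X$ be their sum, and let $X_a=\sum_jB_{ja}\,p(\out_{j,a})$.
\begin{enumerate}
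\item[(i)] The ring links can be given powers between $h^\alpha X/R$ and $O(hX/T)$ such that each of them has $p(\ell)\ge(1+\delta/4)I_p(\ell)$. With these powers, all rings together cause a strength of $O(A_{ia}X_a+\Lambda X/T)$ at the receiver of $\inn_{i,a}$, and of $O(X/T)$ at the receivers of terminals and output relays.
\item[(ii)] If each ring link has $p(\ell)\ge(1-\delta/4)I_p(\ell)$, then ring $a$ causes a strength of $\Omega(A_{ia}X_a)$ at the receiver of $\inn_{i,a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_a\in\RR^J$ denote the powers on ring $a$. Let $b_a\in\RR^J$ be the contribution of the terminals and relays to the values $I_p$ on this ring. By (F1), (F3), and the definition of $\rho$,
\[
\|b_a\|=\Omega(h^{\alpha-1}TX_a)\qquad\text{and}\qquad\|b_a\|=O\left(h^{\alpha-1}(TX_a+X)\right)\enspace.
\]
We will use that $gh^{\alpha-1}=h/T^2$.

For (i), let $z=1+\delta/4$, and let $e\in\RR^J$ have all entries equal to $h^\alpha X/R$. Then $\|e\|=h^{\alpha-1}X$. Set $p_a=zG_z(b_a+e)$, which means that
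\[
p_a=z(Pp_a+b_a+e)\enspace.
\]
By Lemma~\ref{lem:ring}, each entry of $p_a$ is nonnegative and at most
\[
O\bigl(g\,\|b_a+e\|\bigr)=O\left(h\left(\frac{X_a}T+\frac X{T^2}\right)\right)=O\left(\frac{hX}T\right)\enspace.
\]
In particular, $p_a\ge e$. By (F4), any receiver gets a strength of $O(X/T)$ from the rings that it neither belongs to nor probes. For a ring link, this adds $O(h^\alpha X/T)$ to $I_p$. Since $R=o(T)$, this is at most the entry of $e$, and so $p(\ell)\ge zI_p(\ell)$. Finally, by (F3), the strength of ring $a$ at the receiver of $\inn_{i,a}$ is
\[
O\left((1+TA_{ia})\left(\frac{X_a}T+\frac X{T^2}\right)\right)=O\left(A_{ia}X_a+\frac{\Lambda X}T\right)\enspace.
\]

For (ii), let $z=1-\delta/4$. The assumption implies $(\Id-zP)p_a\ge zb_a$. As $G_z$ is nonnegative, we get $p_a\ge zG_zb_a$. Hence each entry of $p_a$ is $\Omega(g\|b_a\|)=\Omega(hX_a/T)$. By (F3), the strength at the receiver of $\inn_{i,a}$ is $\Omega((TA_{ia}/h)\cdot hX_a/T)$.
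\end{proof}

\subsection{Feasibility}
We now construct the powers for part (a). Let $p(t_i)=x_i$. To leave room for unwanted interference, we set
\[
w=U/K=\Lambda m^\alpha\qquad\text{and}\qquad\hat x_i=x_i+\xi w\|x\|\enspace.
\]
All entries of $W$ are at most $2m\Lambda=o(w)$, and $K\xi w=1/U$. It follows that
\begin{equation}\label{eq:hat}
\|\hat x\|\le2\|x\|\enspace,\qquad (W\hat x)_i=o(w\|x\|)\enspace,\qquad (W\hat x)_i\le(Wx)_i+\|x\|/K\enspace.
\end{equation}

Each relay gets a budget for the interference from outside its cluster. For constants $1\le C_1\le C_2$ to be chosen below, the budgets are
\[
b(\out_{i,a})=C_1\xi\,\hat x_i\qquad\text{and}\qquad b(\inn_{i,a})=C_2\xi\left(\hat x_i+A_{ia}(B^\top\hat x)_a\right)\enspace.
\]
For a cluster with $F$ matrix $Q$ and budget vector $b$, we use the powers $p=2(\Id-2Q)^{-1}b$, so that $p=2(Qp+b)$. By (F1) and the Neumann series, $p\ge b$, and the maximum and the sum of $p$ are at most three times those of $b$. Consequently,
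\begin{equation}\label{eq:Xa}
X_a\le3C_1\xi\,(B^\top\hat x)_a\enspace,
\end{equation}
and each cluster of site $i$ has total power at most $3C_2\xi(W\hat x)_i=o(\xi w\|x\|)$. Summing over all sites gives $\|x\|\le X\le2\|x\|$. The rings get the powers from Lemma~\ref{lem:transfer}(i).

Let us check the budgets. By (F2) and Lemma~\ref{lem:transfer}(i), a relay of site $i$ receives the following strengths from outside its cluster:
\begin{itemize}
\item $O(\xi x_i)$ from the terminal $t_i$,
\item $o(\xi^2w\|x\|)$ from the other cluster of site $i$,
\item $O(X/S^\alpha)=O(\|x\|/U^5)$ from all other sites, and
\item $O(\Lambda\|x\|/U^5)$ from the rings, plus $O(A_{ia}X_a)$ if the relay is $\inn_{i,a}$.
\end{itemize}
The constants in these $O$ terms do not depend on $C_1$ or $C_2$. Since $\Lambda/U^5=o(\xi^2w)$, the total for large $m$ is $O(\xi\hat x_i)$ for an output relay and $O(\xi\hat x_i+A_{ia}X_a)$ for $\inn_{i,a}$. We choose $C_1$ to cover the first bound. Then, using \eqref{eq:Xa}, we choose $C_2$ to cover the second one. Relays are shorter than $1$, so all budgets are kept, and each relay has $p(\ell)\ge2I_p(\ell)$.

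The terminal $t_i$ receives a strength of $O(\xi^2(W\hat x)_i)$ from its two clusters. From the other sites and the rings, it receives $O(\|x\|/U^5)=O(\xi^2\|x\|/K)$. Multiplying by $d(t_i)^\alpha=\xi^{-2}/M$ and using \eqref{eq:hat}, we obtain
\[
I_p(t_i)=O\left(\frac{(Wx)_i+\|x\|/K}{M}\right)\enspace.
\]
All auxiliary powers are at most $\|x\|$ and at least $\min\{\xi^2w,\,h^\alpha/R\}\cdot\|x\|=U^{-O(1)}\|x\|$. This proves (a) for real coordinates, even with $1+\delta/4$ in place of $1+n^{-2}$.

\subsection{Forced Interference}
For part (b), we only assume that each auxiliary link has $p(\ell)\ge(1-\delta/4)I_p(\ell)$. By (F1) and (F2), terminal $t_j$ forces each relay of site $j$ to use power $\Omega(\xi x_j)$. In particular, $X_a=\Omega(\xi(B^\top x)_a)$. Together with Lemma~\ref{lem:transfer}(ii), this yields
\[
p(\inn_{i,a})=\Omega\left(\xi x_i+\xi A_{ia}(B^\top x)_a\right)\enspace.
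\]
Summing over $a$, the input cluster of site $i$ has total power $\Omega(\xi(Wx)_i)$. By (F2), it causes a strength of $\Omega(\xi^2(Wx)_i)$ at the receiver of $t_i$. Thus $I_p(t_i)=\Omega((Wx)_i/M)$.

\subsection{Rounding}
All distances between senders and receivers are at least $M^{-O(1)}$. Computing the coordinates to $O(\log M)$ bits therefore changes each value of $F$ by a factor within $1\pm\delta/10$. This takes polynomial time; for $\sigma$, see the appendix. Since $n>J$, we have $n^{-2}=o(\delta)$ and hence
\[
\frac{1+\delta/4}{1+\delta/10}\ge1+n^{-2}\qquad\text{and}\qquad(1-n^{-2})(1-\delta/10)\ge1-\delta/4\enspace.
\]
By the first inequality, (a) holds for the rounded network. By the second one, the hypothesis of (b) for the rounded network implies the assumption that we used for real coordinates. This gives the lower bound on $I_p(t_i)$.

Finally, each auxiliary link $\ell$ has a neighbor $\ell'$ in its ring or cluster with $F(\ell,\ell')F(\ell',\ell)=\Omega(1)$. As $\gamma_{\ell'}\ge1/2$, Observation~\ref{obs}(ii) shows $\gamma_\ell=O(1)$. This completes the proof of Theorem~\ref{thm:sim}. \qed

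\section{Latency Minimization}
In latency minimization~\cite{K12}, each link also has a demand. We look for a shortest sequence of power assignments in which the utilities of each link add up to at least its demand. In the \emph{fair} version, every power assignment in the sequence has to be fair. That is, no connection is interrupted before the schedule ends.

\begin{theorem}
Let $\alpha>2$. Fair latency minimization in the plane is NP-hard to approximate within $n^{(\alpha-2)/(\alpha+14)}$, even if all links have the same utility function with two steps.
\end{theorem}

\begin{proof}
Take the instance from Theorem~\ref{thm:main}(a), with demand $n$ for terminals and demand $1$ for auxiliary links. By Lemma~\ref{lem:graph}(i), a coloring of $H^k$ gives a schedule with one slot per color. Conversely, in a schedule with fewer than $n$ slots, each terminal reaches $\beta^\ast$ at least once. By Lemma~\ref{lem:graph}(ii), this gives a coloring. As $K<n$, the optimal length is the chromatic number $\chi(H^k)$.

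If $\chi(H)\le\nu^\varepsilon$, then coloring each coordinate shows $\chi(H^k)\le K^\varepsilon$. Now let $\chi(H)\ge\nu^{1-\varepsilon}$. Lov\'asz~\cite{L75} shows that the fractional chromatic number satisfies $\chi_f(H)\ge\chi(H)/(1+\ln\nu)$. By duality, $H$ has nonnegative vertex weights of total $\chi_f(H)$ under which every independent set has weight at most $1$. Give each tuple the product of its weights. Every independent set of $H^k$ then has weight at most $1$. Hence $\chi(H^k)\ge\chi_f(H)^k\ge K^{1-2\varepsilon}$ for large $\nu$. The ratio is at least $K^{1-3\varepsilon}$, and the claim follows from Theorem~\ref{thm:z} as before.
\end{proof}

\section{Required SINR Smaller than 1}\label{sec:small}
For thresholds as low as $\beta_{\min}<1$, Kesselheim~\cite{K12} shows that deterministic greedy algorithms and ALOHA-like algorithms lose a factor of $\Omega(1/\beta_{\min})$. With fairness, small thresholds essentially rule out any nontrivial approximation, by any algorithm. Links with a small SINR can overlap, so single links can take over the task of the rings.

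\begin{theorem}
Let $\alpha>0$ and $\varepsilon'>0$, and let $\beta_{\min}=n^{-O(1)}$ be part of the input. Fair capacity maximization on the line is NP-hard to approximate within $n^{1-\varepsilon'}$, even if all links have the same utility function with two steps.
\end{theorem}

\begin{proof}
Take $H^k$, $A$, and $B$ from Section~\ref{sec:encoding} with $\Lambda=1$. We define a directed graph. It has a \emph{hub} for each column $a\in[m]$ and two vertices $i^-$ and $i^+$ for each tuple $i$. The arc from $i^-$ to $i^+$ is terminal $i$. There are arcs in both directions between $i^+$ and $a$ if $B_{ia}=1$, and between $a$ and $i^-$ if $A_{ia}=1$. The number $n$ of arcs satisfies $K\le n\le5mK\le K^{1+\varepsilon}$ for large $k$.

Choose an integer $Z=n^{O(1)}$ with $Z>n(8n)^\alpha$ such that $\rho=Z^{-8/\alpha}$ is rational. A suitable power of $2$ will do. Identify the vertices with the integers $1,\dots,m+2K$, where $m+2K\le3n$. An arc from $v$ to $v'$ becomes a link with receiver at $v$ and sender at $v'+\rho$. All lengths lie in $[\frac12,3n]$. If the arc of $\ell'$ ends where the arc of $\ell$ starts, then
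\[
2^{-\alpha}Z^8\le F(\ell,\ell')\le(3n)^\alpha Z^8\enspace.
\]
Otherwise $F(\ell,\ell')\le(6n)^\alpha$. We set $\beta_{\min}=Z^{-11}$. The utility is $1$ on $[Z^{-11},Z^{-1})$ and $n$ on $[Z^{-1},\infty)$.

Let $\cS$ be an independent set of $H^k$. Let $\operatorname{dist}(v)$ be the directed distance from $\{j^+\mid j\in\cS\}$ to $v$, and let $\phi(v)=2\max\{0,4-\operatorname{dist}(v)\}$. A path from $j^+$ to $i^-$ enters a hub with its first arc and leaves a hub with its last arc. No arc joins two hubs. So a path with fewer than four arcs has exactly two, and then $i$ and $j$ are adjacent in $H^k$. Therefore $\phi(i^-)=0$ and $\phi(i^+)=8$ for all $i\in\cS$.

Give the link $\ell$ of an arc from $v$ to $v'$ the power $Z^{\phi(v')}$. All powers are at most $Z^8$, and hence
\[
I_p(\ell)\le n(6n)^\alpha Z^{8+\phi(v)}<Z^{9+\phi(v)}\enspace.
\]
As $\phi(v')\ge\phi(v)-2$, every link has $p(\ell)>Z^{-11}I_p(\ell)$. The terminals of $\cS$ have $p(\ell)>Z^{-1}I_p(\ell)$. By Observation~\ref{obs}(i), there is a fair solution of value at least $n|\cS|$.

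Conversely, consider any fair solution. Each arc other than a terminal forms a cycle with its reverse. By Observation~\ref{obs}(ii), its SINR is at most $4^\alpha Z^{-16}/\beta_{\min}<Z^{-1}$. Two adjacent tuples $i$ and $j$ lie on a cycle $i^-,i^+,a,j^-,j^+,a'$ of six arcs. The product of the six SINRs is at most $2^{6\alpha}Z^{-48}<Z^{-46}$. If both terminals reached $Z^{-1}$, it would be at least $Z^{-2}\beta_{\min}^4=Z^{-46}$. So the links of utility $n$ are terminals, and they form an independent set.

The optimum is thus at least $nK^{1-\varepsilon}$ in the yes case and at most $2nK^\varepsilon$ in the no case. For small $\varepsilon$, the ratio exceeds $n^{1-\varepsilon'}$.
\end{proof}

\section{Conclusion}
The polylogarithmic approximation factors for flexible data rates depend on the freedom to switch off links. Without it, planar networks with $\alpha>2$ can imitate arbitrary gain matrices, and the best achievable factor is polynomial unless $\mathrm{P}=\mathrm{NP}$.

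The main limitation of our result for $\beta_{\min}=1$ is that the rings work very close to their limit. Theorem~\ref{thm:relaxed} tolerates an inverse polynomial relaxation of fairness. It says nothing about algorithms that may lose a constant factor in the required SINR or drop a constant fraction of the links. Nor do our bounds apply if fairness is only required on average over time.

We have not determined the correct exponent for fixed $\alpha$, and we made no attempt to optimize the constant $14$. The case of $\alpha\le2$ with $\beta_{\min}=1$ also remains open. There, a ring is no longer hidden from distant links, and it would be interesting to know whether a polylogarithmic approximation becomes possible again.

\begin{thebibliography}{99}
\bibitem{AD09} M.~Andrews and M.~Dinitz. Maximizing capacity in arbitrary wireless networks in the SINR model: Complexity and game theory. In \emph{INFOCOM}, 2009.
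\bibitem{BCP00} N.~Bambos, S.~C. Chen, and G.~J. Pottie. Channel access algorithms with active link protection for wireless communication networks with power control. \emph{IEEE/ACM Trans. Netw.}, 8(5), 2000.
\bibitem{BS92} P.~Berman and G.~Schnitger. On the complexity of approximating the independent set problem. \emph{Inf. Comput.}, 96(1), 1992.
\bibitem{BH14} M.~H.~L. Bodlaender and M.~M. Halld\'orsson. Beyond geometry: Towards fully realistic wireless models. In \emph{PODC}, 2014. arXiv:1402.5003.
\bibitem{C07} M.~Chiang, C.~W. Tan, D.~P. Palomar, D.~O'Neill, and D.~Julian. Power control by geometric programming. \emph{IEEE Trans. Wireless Commun.}, 6(7), 2007.
\bibitem{FK98} U.~Feige and J.~Kilian. Zero knowledge and the chromatic number. \emph{J. Comput. Syst. Sci.}, 57(2), 1998.
\bibitem{FM93} G.~J. Foschini and Z.~Miljanic. A simple distributed autonomous power control algorithm and its convergence. \emph{IEEE Trans. Veh. Technol.}, 42(4), 1993.
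\bibitem{GHW14} O.~Goussevskaia, M.~M. Halld\'orsson, and R.~Wattenhofer. Algorithms for wireless capacity. \emph{IEEE/ACM Trans. Netw.}, 22(3), 2014. arXiv:1203.0536.
\bibitem{GOW07} O.~Goussevskaia, Y.~A. Oswald, and R.~Wattenhofer. Complexity in geometric SINR. In \emph{MobiHoc}, 2007.
\bibitem{HM11} M.~M. Halld\'orsson and P.~Mitra. Wireless capacity with oblivious power in general metrics. In \emph{SODA}, 2011. arXiv:1010.4249.
\bibitem{HM12} M.~M. Halld\'orsson and P.~Mitra. Wireless capacity and admission control in cognitive radio. In \emph{INFOCOM}, 2012. arXiv:1111.5200.
\bibitem{HT17} M.~M. Halld\'orsson and T.~Tonoyan. Universal framework for wireless scheduling problems. arXiv:1705.10104. Conference version with E.~I. \'Asgeirsson in \emph{ICALP}, 2017.
\bibitem{H99} J.~H{\aa}stad. Clique is hard to approximate within $n^{1-\varepsilon}$. \emph{Acta Math.}, 182, 1999.
\bibitem{K11} T.~Kesselheim. A constant-factor approximation for wireless capacity maximization with power control in the SINR model. In \emph{SODA}, 2011. arXiv:1007.1611.
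\bibitem{K12} T.~Kesselheim. Approximation algorithms for wireless link scheduling with flexible data rates. In \emph{ESA}, 2012. arXiv:1205.1331.
\bibitem{L75} L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Math.}, 13, 1975.
\bibitem{LZ08} Z.-Q. Luo and S.~Zhang. Dynamic spectrum management: Complexity and duality. \emph{IEEE J. Sel. Top. Signal Process.}, 2(1), 2008.
\bibitem{Z07} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 3, 2007.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:ring}}
The matrix $P$ is circulant with zero diagonal. For $1\le|j|\le(J-1)/2$, its entry at offset $j$ from the diagonal is
\[
q(j)=\left(\frac{\sin(\pi\sigma/J)}{|\sin(\pi(j-\sigma)/J)|}\right)^\alpha\enspace.
\]

\paragraph{Choice of $\sigma$.}
For $0\le\sigma\le\frac12$, we have $|j|/2\le|j-\sigma|\le J/2$. Using $2y/\pi\le\sin y\le y$ on $[0,\pi/2]$, we get
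\begin{equation}\label{eq:q}
q(j)\le(\pi\sigma/|j|)^\alpha\enspace.
\end{equation}
So the row sum is at most $4(\pi\sigma)^\alpha$, which is less than $\frac12$ for $\sigma=\frac1{10}$. For $\sigma=\frac12$, it is at least $q(1)=1$. By continuity, it equals $1-\delta$ for some $\sigma\in[\frac1{10},\frac12]$. On this interval, every $q(j)$ increases with $\sigma$, and the derivative of $q(1)$ is $\Omega(1)$. Hence $\sigma$ can be approximated by binary search in time polynomial in $J$ and the number of bits.

For $j\ge1$, we have $0<j-\sigma<j+\sigma\le J/2$ and thus $q(j)\ge q(-j)$. As $J\to\infty$, the values $q(1)$ and $q(-1)$ approach $(\frac\sigma{1-\sigma})^\alpha$ and $(\frac\sigma{1+\sigma})^\alpha$, uniformly in $\sigma$. Therefore $q(1)$, $q(-1)$, and $q(1)-q(-1)$ are all $\Omega(1)$. The last of these bounds expresses that disturbances drift around the ring in one direction.

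\paragraph{Eigenvalues.}
The eigenvalues of $P$ are the values $\varphi(\omega)=\sum_jq(j)e^{\mathrm{i}j\omega}$ at the points $\omega_l=2\pi l/J$ with $|l|\le(J-1)/2$. For $z=1\pm\delta/4$, we have $1-z\varphi(0)\in[\delta/2,2\delta]$. We claim that
\begin{equation}\label{eq:gap}
|1-z\varphi(\omega)|=\Omega(|\omega|)\qquad\text{for }0<|\omega|\le\pi\enspace.
\end{equation}
By conjugation, we may assume $\omega>0$. In the sum
\[
\operatorname{Im}\varphi(\omega)=\sum_{j\ge1}\bigl(q(j)-q(-j)\bigr)\sin(j\omega)\enspace,
\]
all terms with $j\le\pi/\omega$ are nonnegative. Keeping the first of them and bounding the tail by \eqref{eq:q}, we get
\[
\operatorname{Im}\varphi(\omega)\ge\bigl(q(1)-q(-1)\bigr)\sin\omega-O(\omega^{\alpha-1})\enspace.
\]
Since $\alpha>2$, this is $\Omega(\omega)$ for all $\omega$ up to some constant $\omega^\ast>0$. For $\omega^\ast\le\omega\le\pi$, we use the real part:
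\[
\operatorname{Re}\bigl(1-z\varphi(\omega)\bigr)=1-z\varphi(0)+z\sum_jq(j)\bigl(1-\cos(j\omega)\bigr)\ge zq(1)(1-\cos\omega^\ast)=\Omega(1)\enspace.
\]
This shows \eqref{eq:gap}.

\paragraph{The inverse.}
It follows that $\Id-zP$ is invertible. The entry of its inverse at offset $j$ is
\[
\frac1J\sum_l\frac{e^{-\mathrm{i}j\omega_l}}{1-z\varphi(\omega_l)}\enspace.
\]
As $\delta=1/(gJ)$, the term with $l=0$ contributes between $g/2$ and $2g$. By \eqref{eq:gap}, all other terms together contribute at most $O(\sum_{l=1}^J1/l)=O(\log J)$ in absolute value. Since $g=\ln^2J$, every entry is $\Theta(g)$. \qed

\end{document}
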